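# Graded Value Codes: Asymptotically Optimal Value Summaries for Sparse Attention with Known Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-based sparse attention reads $k$ cached tokens and attains mean squared error of order $1/k$. Stratified Sparse Attention (SSA), due to Joshi et al., chooses these tokens from a short code of each key and knows nothing about a value until it reads it. We determine how much a stored summary of the values can add. Suppose that the values lie in the unit ball of $\mathbb R^d$, the attention weights are known, and the guarantee must hold at every context length. As $d,k\to\infty$, worst-case mean squared error $c/k$, for $0<c<1$, requires and is achieved with

$$r^*(c)=(1+c)\ln\frac{1+c}{2\sqrt c}-\frac{(1-\sqrt c)^2}{2}$$

nats per value coordinate. The lower bound covers every summary computed from the value matrix, including joint codes, and every adaptive decoder. The optimal scheme keeps SSA's budget rule and lets one random number decide both whether a token is sampled and how finely it is quantized. Separate codes of equal length are strictly worse. In this limit, half a bit per coordinate is worth about a ninefold larger budget, and no more. A second lower bound, valid for all $d,k$ and context lengths $\Omega((1+r)^2k)$, shows that no bounded rate $r$ improves the order $1/k$.

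## 1 Introduction

Long-context decoding spends much of its time fetching the key-value (KV) cache. Sparse attention keeps a small description of the cache and uses it to decide which tokens to fetch in full. SSA [1] stores 16 bytes per key at head dimension 256. It retains the tokens with the largest proxy scores and samples from the others. Its error bound decreases as the inverse square root of the number of samples. Even with exact scores, this rate cannot be improved by a decoder that learns about values only by reading them [2].

The values, however, are available when the cache is written, and there are several ways to use them. *Quantized values* can stand in for unread tokens. *Value clusters* can serve as strata. *Joint sketches* can store relations among tokens, so that one read reveals something about many others. The lower bound of [2] covers none of these. This leads to our question: *How far below the sampling error can a value summary of a given size take sparse attention?*

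We answer it with **Graded Value Codes (GVC)** and a matching lower bound. Bits spent on a token are wasted whenever that token is read. The query is unknown at encoding time, but the sampling randomness can be drawn in advance, and it tells the encoder which tokens are more likely to be read. GVC stores those tokens coarsely and spends the saved bits on the rest. There are three contributions.

**I. A Value-Aware Estimator:** Given exact scores, GVC is unbiased and has mean squared error at most $c/k$ with $k$ expected reads. Its rate tends to $r^*(c)$ as $d$ grows.

**II. A Matching Lower Bound:** As $d,k\to\infty$, no summary of the values achieves this error at a smaller rate for all context lengths. The main step shows that, on a random query in a long context, $k$ adaptive reads are informative about at most $k$ attended tokens, after a small fraction of the cache has been revealed in advance.

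**III. A Bound at Finite Length:** At rate $r$, the error is $\Omega(e^{-2r}(1+r)^{-4}/k)$ in every dimension, once the context length is $\Omega((1+r)^2k)$.

## 2 Related Work

Three lines of work bear on our question.

**Sampling-based sparse attention:** MagicPIG [3], vAttention [4] and SSA [1] sample tokens and correct for their inclusion probabilities. SANTA [5] samples values from the exact softmax, which is the setting of our sharp result. Li [2] and Zharkov et al. [6] use threshold and priority sampling [7] and prove lower bounds of order $\varepsilon^{-2}$ for error $\varepsilon$. Li's bound is the closest predecessor of ours. Its decoder knows all weights but has no value summary. Estimating unread terms from auxiliary data is classical in survey sampling [8], and SparQ [9] does so with the mean value vector.

**KV compression:** Lower bounds for attention sketches [10, 11] concern a summary that replaces the cache, so the decoder makes no further reads. Bhandari et al. [12] let the query decide which bits of a quantized cache are read. We study a summary together with exact reads. Source coding in which a decoder can pay for side information was studied by Permuter and Weissman [13]. Our quantizer uses the channel simulation of Li and El Gamal [14].

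**Data structures with advice:** Presampling [15, 16] and the prediction bound of Meir and Wigderson [17] are informative when the advice length times the number of reads is small compared with the input. Our summary can itself be a constant fraction of the input. We combine three known ideas: cell sampling [18], revealing the cells read by earlier queries [19], and decorrelation by conditioning on random coordinates [20, 21]. The estimation step adapts the van Trees inequality [22]. To our knowledge, the graded code, the curve $r^*$ and the localization statement in Lemma 3 are new.

## 3 Background and Motivation

### 3.1 Stratified Sampling

Let $\mathbf V$ have rows $\mathbf v_1,\dots,\mathbf v_N\in\mathbb R^d$ of Euclidean norm at most one. A query gives a probability vector $\mathbf a$ of attention weights, and the dense output is $\mathbf o=\sum_i a_i\mathbf v_i$. We allow zero weights, which are limits of softmax weights.

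With exact scores and budget $k$, SSA finds $\lambda$ such that

$$\sum_i\min\{1,\lambda a_i\}=k. \tag{1}$$

The heavy set is $\mathcal H=\{i:\lambda a_i\ge1\}$. Its complement $\mathcal R$ has mass $A_{\mathcal R}$ and receives the remaining budget $m=k-|\mathcal H|=\lambda A_{\mathcal R}$. The bound of [1, Section 4.2] is then of order $A_{\mathcal R}/\sqrt m$ at constant confidence. Since $\lambda\ge k$, we have $A_{\mathcal R}^2/m\le1/k$.

### 3.2 Value Summaries

A **scheme with budget $k$ and rate $r$** is an encoder and a decoder that share random coins.

- The encoder maps $\mathbf V$ to a binary string. For each outcome of the coins, the possible strings form a prefix-free set. The expected length is at most $rNd/\ln2$ for every $\mathbf V$.
- The decoder receives the string and $\mathbf a$. It adaptively reads at most $k$ rows of $\mathbf V$ and outputs any vector $\hat{\mathbf o}$.

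The **error** of the scheme is $\sup_{\mathbf V,\mathbf a}\mathbb E\|\hat{\mathbf o}-\mathbf o\|^2$, where the expectation is over the coins. Computation and access to the string are free. Since the decoder knows $\mathbf a$, our lower bounds also apply to methods that have only proxy scores computed from the keys and the query.

## 4 Introducing Graded Value Codes (GVC)

Fix $c\in(0,1)$ and put $u_0=\sqrt c-c$ and $u_1=(1-c)/2$, so that $0<u_0<u_1$. Define a distortion profile and its tail integral by

$$
D_c(u)=\begin{cases}1,&0\le u\le u_0,\\ c/(u+c)^2,&u_0\le u\le u_1,\\ 4c/(1+c)^2,&u_1\le u\le1,\end{cases}
\qquad M_c(p)=\int_p^1D_c(u)\,du .
$$

### 4.1 Final Algorithm

GVC has three stages.

(i) **Graded encoding (Steps 1–2):** Each token receives a shared uniform seed. Smaller seeds get coarser codes, and seeds below $u_0$ get no code.

(ii) **Stratified reading (Steps 3–4):** Rule (1) sets the inclusion probabilities. The same seeds determine the sample, so reads favor the coarsely stored tokens.

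(iii) **Partial-inclusion correction (Step 5):** A token that is read counts as one observation. An unread token of distortion $D$ counts as $1-D$ of an observation. Each term is divided by its expected count.

> **Algorithm 1: Graded Value Codes**
>
> *When token $i$ is cached:*
> 1. Draw $U_i\sim\mathrm{Unif}[0,1]$ and set $D_i=D_c(U_i)$.
> 2. Store a code for a sample $\mathbf y_i\sim\mathcal N\big((1-D_i)\mathbf v_i,\ D_i(1-D_i)\mathbf I/d\big)$, independently across tokens.
>
> *Given weights $\mathbf a$:*
>
> 3. Set $\pi_i=\min\{1,\lambda a_i\}$, with $\lambda$ from (1).
> 4. If $U_i\le\pi_i$, read $\mathbf v_i$ and set $\mathbf z_i=\mathbf v_i$. Otherwise set $\mathbf z_i=\mathbf y_i$.
> 5. Return $\displaystyle\hat{\mathbf o}=\sum_i\frac{a_i\mathbf z_i}{1-M_c(\pi_i)}$.

If $\mathbf a$ has at most $k$ nonzero entries, the decoder reads them all and returns $\mathbf o$. Appendix A.2 describes the code in Step 2.

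### 4.2 Theoretical Insights

We first show that $D_c$ is the cheapest profile whose tail integral stays below $c/(p+c)$.

**Lemma 1.**

(a) *$M_c(p)\le c/(p+c)$ on $[0,1]$, with equality on $[u_0,u_1]$.*

(b) *$\frac12\int_0^1\ln(1/D_c)=r^*(c)$, and $r^*$ decreases strictly from $\infty$ to $0$ on $(0,1)$.*

(c) *Let $\eta\ge0$. If $D:[0,1]\to(0,1]$ satisfies $\int_p^1D\le c/(p+c)+\eta$ for all $p\in[u_0,u_1]$, then $\frac12\int_0^1\ln(1/D)\ge r^*(c)-\eta/(2c)$.*

Parts (a) and (b) give the guarantee for GVC.

**Theorem 1.** *For every $N,d,\mathbf V$ and $\mathbf a$, Algorithm 1 is unbiased and reads at most $k$ values in expectation. Its rate is at most $r^*(c)+O(\ln(2+dr^*(c))/d)$. If $\mathbf a$ has more than $k$ nonzero entries, then*

$$\mathbb E\|\hat{\mathbf o}-\mathbf o\|^2\le c\,\frac{A_{\mathcal R}^2}{m}\le\frac ck .$$

*A variant that never reads more than $k$ values has error at most $(c+o(1))/k$ as $k\to\infty$, uniformly in $N$ and $d$.*

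For the converse, we extract a distortion profile from an arbitrary scheme and show that it satisfies the hypothesis of part (c).

**Theorem 2.** *Fix $d\ge4$, $k\ge1$ and $c\in(0,1)$. If schemes with budget $k$, rate $r$ and error at most $c/k$ exist for infinitely many $N$, then*

$$r\ \ge\ r^*(c)-\frac1c\Big(\frac5d+\frac3{\sqrt k}\Big).$$

**Corollary 1.** *Let $\mathcal E(N,d,k,r)$ be the infimum of the error over schemes with budget $k$ and rate $r$. For every $c\in(0,1)$,*

$$\lim_{d,k\to\infty}\ \sup_N\ k\,\mathcal E\big(N,d,k,r^*(c)\big)=c,$$

*whatever the relative growth of $d$ and $k$.*

The proof of Theorem 2 takes $N$ very large. The next bound gives up the sharp constant and needs only $N$ proportional to $k$.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $d,k\ge1$, $r\ge0$ and $N\ge C(1+r)^2k$,*

$$\mathcal E(N,d,k,r)\ \ge\ \frac{e^{-2r}}{C(1+r)^4\,k}.$$

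Equal-length codes cannot reach the optimal curve.

**Proposition 1.** *Suppose that the schemes in Theorem 2 encode each value separately, using the same fixed number of bits for every token. Then, for fixed $c$ and as $d,k\to\infty$,*

$$r\ \ge\ \ln\frac{1+c}{2\sqrt c}-o(1).$$

*This threshold exceeds $r^*(c)$, and the difference tends to $1/2$ as $c\to0$.*

GVC can also be used with proxy scores, as in SSA. The proxy then contributes its own error term.

**Proposition 2.** *Let $k<N$. Suppose that the decoder knows only a positive proxy distribution $(q_i)$, and that reading token $i$ also reveals its positive unnormalized weight $w_i\propto a_i$. Put $\chi^2=\sum_i(a_i-q_i)^2/q_i$. With the same codes and $k$ expected reads, there is an estimator satisfying*

$$\mathbb E\|\hat{\mathbf o}-\mathbf o\|^2\le(\sqrt c+2\chi)^2/k.$$

**Remark 1.** Our summaries depend on the values alone. Theorem 2 also covers summaries of keys and values together if the key dimension is at least $2n_0$, where $n_0=\lceil k/u_0\rceil$. Its proof uses only uniform weights on sets $\mathcal I$ of at most $n_0$ tokens. Fix the keys $\mathbf k_i=(i,i^2,\dots,i^{2n_0})$ in advance. The score $-L\prod_{j\in\mathcal I}(i-j)^2$ is affine in $\mathbf k_i$, and its softmax tends to those weights as $L\to\infty$. The case of smaller key dimension remains open.

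**Remark 2.** The upper bounds concern queries that do not depend on the stored randomness. They count reads and stored bits. The encoder in Step 2 is not computationally efficient.

## 5 Numerical Values

The table gives the limiting constant $c$ in the error $c/k$. The entries are evaluations of the formulas above, and no model experiments are involved.

| Bits per value coordinate | 0 | 1/32 | 1/2 | 1 | 2 |
|---|---|---|---|---|---|
| Lower bound for equal-length codes | 1 | 0.66 | 0.172 | 0.072 | 0.0161 |
| Optimum over all value summaries | 1 | 0.63 | 0.111 | 0.038 | 0.0070 |

SSA spends half a bit per coordinate on its keys. The same rate spent on values lowers the optimal worst-case error by a factor of about 9, while equal-length codes gain at most about 5.8. At high rates the optimal constant is asymptotic to $e^{-2r}/(4e)$, a factor $e$ below the equal-length bound.

## 6 Conclusion

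A value summary of bounded rate leaves the Monte Carlo order of sparse attention unchanged, but it can reduce the constant substantially. With known scores, we found the best constant that holds at all context lengths, in the limit of large dimension and budget. Separate codes of random precision attain it, and joint coding and adaptive reading add nothing further. Efficient graded quantizers and the sharp constant at moderate context lengths remain open.

## A Appendix

### A.1 Proof of Lemma 1

(a) We have $M_c(u_1)=2c/(1+c)=c/(u_1+c)$, and the two functions have the same derivative on $[u_0,u_1]$. Outside this interval, $M_c$ follows a tangent line of the convex function $c/(p+c)$. Also $M_c(0)=2\sqrt c-c<1$, so Step 5 is well defined.

(b) With $y=(1+c)/2=1-u_1$,

$$\frac12\int_0^1\ln\frac1{D_c}=\int_{\sqrt c}^{y}\ln\frac x{\sqrt c}\,dx+y\ln\frac y{\sqrt c}=2y\ln\frac y{\sqrt c}-y+\sqrt c=r^*(c).$$

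The derivative of $r^*$ is $\ln(y/\sqrt c)-(1-\sqrt c)/(2c)$. It is negative because $\ln(y/\sqrt c)\le(1-\sqrt c)^2/(2\sqrt c)$. The limits at $0$ and $1$ follow from the formula.

(c) On $[u_0,1]$, the function $1/D_c$ is nondecreasing, and it is constant after $u_1$. Hence $1/D_c(u)=\Lambda([u_0,u])$ for a positive measure $\Lambda$ on $[u_0,u_1]$ of total mass $1/D_c(1)\le1/c$. On $[0,u_0]$ we have $D\le D_c$. Therefore

$$\int_0^1\ln\frac D{D_c}\le\int_{u_0}^1\frac{D-D_c}{D_c}=\int\Big(\int_p^1D-M_c(p)\Big)\Lambda(dp)\le\frac\eta c.\qquad\square$$

### A.2 Proof of Theorem 1

**Error.** Let $g_i=1$ if token $i$ is read and $g_i=1-D_i$ otherwise. Then $\mathbb Eg_i=1-M_c(\pi_i)$. Given $U_i$, the vector $\mathbf z_i$ has mean $g_i\mathbf v_i$ and total variance $g_i(1-g_i)$. Thus $\hat{\mathbf o}$ is unbiased, and

$$\mathbb E\|\mathbf z_i-\mathbb E\mathbf z_i\|^2\le\operatorname{Var}g_i+\mathbb E[g_i(1-g_i)]=M_c(\pi_i)\big(1-M_c(\pi_i)\big).$$

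The tokens are independent, $M_c(1)=0$, and Lemma 1(a) gives $M_c(p)/(1-M_c(p))\le c/p$. Hence

$$\mathbb E\|\hat{\mathbf o}-\mathbf o\|^2\le\sum_{i\in\mathcal R:\,a_i>0}\frac{c\,a_i^2}{\lambda a_i}=c\,\frac{A_{\mathcal R}^2}m.$$

The expected number of reads is $\sum_i\pi_i=k$.

**Rate.** We use the following fact from the proof of [14, Theorem 1]. For every law $Q$ there is shared randomness, including a sequence $Y_1,Y_2,\dots$, from which an encoder given any $P\ll Q$ can select an index $J$ with $Y_J\sim P$ and $\mathbb E\ln J\le\mathrm{KL}(P\|Q)+O(1)$. The Elias delta code for $J$ is prefix-free and has expected length at most $\mathrm{KL}+O(\ln(2+\mathrm{KL}))$ nats.

If $D_i=1$, then $\mathbf y_i=0$ and nothing is stored. Otherwise, let $P$ be the law in Step 2 and let $Q=\mathcal N(0,(1-D_i)\mathbf I/d)$. Then

$$\mathrm{KL}(P\|Q)=\frac d2\Big(\ln\frac1{D_i}-(1-D_i)(1-\|\mathbf v_i\|^2)\Big)\le\frac d2\ln\frac1{D_i}.$$

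Average over $U_i$ and apply Lemma 1(b) and Jensen's inequality.

**Hard budget.** Run the algorithm with budget $k-k^{2/3}$, and return $0$ without reading if more than $k$ tokens are selected. By Bernstein's inequality this has probability at most $e^{-k^{1/3}/2}$. The squared error in that case is at most one. $\square$

### A.3 Proof of Theorem 2

In the lower bounds the values are random, and we denote them by $X=(X_1,\dots,X_N)$. Let $W$ consist of the scheme's coins and its string. We begin with two lemmas.

**Lemma 2 (Information about unread values).** *Let the $X_i$ be independent with law $P_0$ on the unit ball, and let the scheme have rate $r$. A procedure sees $W$ and independent coins of its own, and adaptively reads a set $T$. Let $G$ be everything it sees, and put*

$$K=\mathrm{KL}\big(\mathrm{law}(X_{T^c}\mid G)\,\big\|\,P_0^{\otimes T^c}\big).$$

*Then $\mathbb EK\le rNd$.*

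*Proof.* Fix all coins. For each possible string $w$, run the procedure on $X$ as if the string were $w$. Given the resulting transcript, the unread values are independent with law $P_0$. Let $h_w$ be the probability, given this transcript, that the string is $w$.

When the string is $w$, the law of $X_{T^c}$ given $G$ is the product law conditioned on an event of probability $h_w$. Thus $K=\ln(1/h_w)$. If $L$ is the length of the string, Kraft's inequality gives

$$\mathbb E[2^{-L}e^K]=\sum_w2^{-|w|}\,\mathbb E\frac{\mathbf 1\{\text{string}=w\}}{h_w}\le1.$$

Apply Jensen's inequality and average over the coins. $\square$

For the rest of this subsection, $P_0$ is the uniform measure $\sigma$ on the unit sphere. Choose a sequence $(f_j)_{j\ge1}$ dense in the unit ball of the continuous functions on the sphere. Put $\phi=(2^{-j}f_j)_j$ and

$$\operatorname{dist}(\nu,\nu')=\Big\|\int\phi\,d\nu-\int\phi\,d\nu'\Big\|_{\ell^2}.$$

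This metrizes weak convergence on the compact space of probability measures on the sphere, and $\|\phi\|_{\ell^2}\le1$. The *query $\mathcal I$* means uniform weights on the set $\mathcal I$.

**Lemma 3 (Localization).** *Fix $d,k,n_0$ and $\gamma\in(0,1)$, and consider schemes with budget $k$ along a sequence $N\to\infty$. There are procedures as in Lemma 2, with $\mathbb E|T|\le2\gamma N$, such that the following holds for every $n\le n_0$ and $\zeta>0$.*

*Let $\mathcal I$ be a uniform $n$-subset of $[N]$, independent of $(X,G)$, and let $S$ be the set that the decoder reads on query $\mathcal I$. Define*

$$\nu_i=\mathrm{law}(X_i\mid G),\qquad \nu_i'=\mathrm{law}(X_i\mid G,\mathcal I,S,X_S),\qquad \nu_i''=\mathrm{law}(X_i\mid G,\mathcal I,S,X_S,X_{\mathcal I\setminus i}).$$

*With probability $1-o(1)$:*

(a) *$\operatorname{dist}(\nu_i,\nu_i')\le\zeta$ for all but at most $k$ indices $i\in\mathcal I$;*

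(b) *$\operatorname{dist}(\nu_i',\nu_i'')\le\zeta$ for all $i\in\mathcal I$.*

*Proof.* For a fixed set $B$, the event $\{S=B\}$ is determined by $(W,\mathcal I,X_B)$. On this event, conditioning on the adaptive reads is therefore the same as conditioning on $X_B$. We use this fact in both parts.

**The procedure.** Read a set $T_0$ that contains each position independently with probability $\gamma$. Then simulate the decoder on independent random queries, each a uniform subset whose size is uniform in $[n_0]$. Let $G_j$ be everything seen after $j$ simulations. The quantity

$$\sum_{i=1}^N\mathbb E\big\|\mathbb E[\phi(X_i)\mid G_j]\big\|^2$$

is nondecreasing in $j$ and lies in $[0,N]$. With $J=\lfloor\gamma N/k\rfloor$, there is a deterministic $j<J$ for which the increment from $j$ to $j+1$ is at most $N/J$. Stop there and put $G=G_j$. Then $\mathbb E|T|\le2\gamma N$.

**Part (a).** The query $\mathcal I$ has the law of the next simulated query conditioned on having size $n$. Orthogonality of martingale increments gives

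$$\mathbb E\sum_{i=1}^N\operatorname{dist}(\nu_i,\nu_i')^2\le n_0N/J=O(1).$$

For fixed $B$, let $F(B)$ be the set of $i\in[N]$ for which $\mathrm{law}(X_i\mid G,X_B)$ is at distance more than $\zeta$ from $\nu_i$. By Markov's inequality, $|F(S)|\le\ln N$ with probability $1-o(1)$.

The family of sets $F(B)$ is determined by $(X,G)$, so it is independent of $\mathcal I$. If $|F(B)|\le\ln N$, then $\mathcal I$ meets $F(B)$ in more than $k$ points with probability at most $(n\ln N/N)^{k+1}$. There are at most $(N+1)^k$ sets $B$ of size at most $k$. A union bound proves (a).

**Part (b).** Let $\widetilde W$ consist of $W$ and the $j$ simulated queries with their reads. The set $T_0$ is independent of $(X,\widetilde W,\mathcal I)$. Take $i$ uniform in $\mathcal I$, and define

$$\nu_i^B=\mathrm{law}(X_i\mid\widetilde W,X_B),\qquad\Delta(B)=\operatorname{dist}\big(\nu_i^B,\nu_i^{B\cup(\mathcal I\setminus i)}\big)^2.$$

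Then $\operatorname{dist}(\nu_i',\nu_i'')^2=\Delta(T_0\cup S)$. Given $(X,\widetilde W,\mathcal I,i)$, the set $S$ is fixed, and $T_0\cup S$ has the law of $T_0$ conditioned to contain $S$. Consequently,

$$\mathbb E\Delta(T_0\cup S)\le\gamma^{-k}\,\mathbb E\Delta(T_0). \tag{2}$$

For fixed $i$ and $B$, put $e_i(B)=\mathbb E\|\int\phi\,d\nu_i^B\|^2\in[0,1]$. By orthogonality again,

$$\mathbb E\Delta(T_0)=\mathbb E\,e_i\big(T_0\cup(\mathcal I\setminus i)\big)-\mathbb E\,e_i(T_0).$$

Given $i$, each of these two sets contains $i$ with probability $\gamma$, independently of its other elements. Their restrictions to $[N]\setminus i$ are exchangeable, with sizes $n-1+\mathrm{Bin}(N-n,\gamma)$ and $\mathrm{Bin}(N-1,\gamma)$. The total variation distance between these size laws tends to zero. Hence $\mathbb E\Delta(T_0)=o(1)$. Now (2), Markov's inequality and a union bound over $\mathcal I$ prove (b). $\square$

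*Proof of Theorem 2.* Apply Lemma 3 with $n_0=\lceil k/u_0\rceil$ and $\gamma=1/d$. All $o(1)$ terms refer to $N\to\infty$.

**Step 1: the scheme's distortion profile.** For $i\notin T$, define

$$\iota_i=\ln\frac{d\nu_i}{d\sigma}(X_i),\qquad D_i=\exp\Big(-\frac{2(\iota_i)_+}{d-2}\Big).$$

For $i\in T$, put $D_i=1$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Lemma 2 therefore shows that these densities exist and that $\mathbb E\sum_{i\notin T}\iota_i\le rNd$. The negative part of $\iota_i$ has conditional mean at most $\mathbb E[e^{-\iota_i}\mid G]\le1$.

Let $D(\cdot)$ be the nonincreasing quantile function of $D_i$ for a uniform $i\in[N]$. We obtain

$$\frac12\int_0^1\ln\frac1D\le\frac{rd+1}{d-2}. \tag{3}$$

This profile does not depend on the query size $n$.

**Step 2: a hidden common direction.** Fix $n$ with $k\le n\le n_0$, and put $p=k/n$ and $s^2=d/\sqrt n$. Extend the probability space $\mathbb P$ of Lemma 3 by an independent vector $\mu\sim\mathcal N(0,s^2\mathbf I)$. Define

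$$\ell_\mu(x)=\frac{e^{\langle\mu,x\rangle}}{\int e^{\langle\mu,y\rangle}d\sigma(y)},\qquad\frac{d\mathbb P^*}{d\mathbb P}=\prod_{i\in\mathcal I}\ell_\mu(X_i).$$

The law of this density does not depend on $N$. Events of probability $o(1)$ under $\mathbb P$ thus have probability $o(1)$ under $\mathbb P^*$. The measures $\nu_i,\nu_i',\nu_i''$ continue to denote the conditional laws computed under $\mathbb P$.

Under $\mathbb P^*$, the scheme's coins remain independent of $(X,\mathcal I,\mu)$. Hence the vector $\mathbf e=n\hat{\mathbf o}-\sum_{i\in\mathcal I}X_i$ satisfies

$$\mathbb E^*\|\mathbf e\|^2\le cn^2/k. \tag{4}$$

Write $\bar x(\nu)=\int x\,\ell_\mu\,d\nu\big/\int\ell_\mu\,d\nu$. This is uniformly continuous in $\nu$, uniformly over bounded sets of $\mu$. Put

$$\xi_i=X_i-\bar x(\nu_i''),\qquad\Xi=\sum_{i\in\mathcal I}\xi_i,\qquad\beta=\mathbb E^*\sum_{i\in\mathcal I}\|\xi_i\|^2.$$

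We will bound $\beta$ from both sides.

**Step 3: an accurate decoder forces $\beta$ to be small.** Let

$$\Gamma=\sum_{i\in\mathcal I}\big(X_i-\bar x(\sigma)\big)-\mu/s^2.$$

This is the gradient in $\mu$ of the log conditional density of $\mu$ given $(X,W,\mathcal I)$ under $\mathbb P^*$. Its conditional mean is zero, so $\mathbb E^*\langle\mathbf e,\Gamma\rangle=0$. Given $(\mu,\mathcal I)$, the terms of the sum are independent and centered. Thus $\mathbb E^*\|\Gamma\|^2\le n+d/s^2=t$, where $t=n+\sqrt n$.

By Bayes' rule, $\xi_i$ has mean zero under $\mathbb P^*$ given $(\mu,G,\mathcal I,S,X_S,X_{\mathcal I\setminus i})$. Both $\mathbf e+X_i$ and $\Gamma-X_i$ are functions of these variables. Hence

$$\mathbb E^*\langle\mathbf e,\Xi\rangle=-\beta,\qquad\mathbb E^*\langle\Gamma,\Xi\rangle=\beta.$$

For $j\in\mathcal I\setminus i$, the vector $X_j-\bar x(\nu_j')$ is also a function of these variables. By Lemma 3(b), it differs from $\xi_j$ by a bounded vector that tends to zero in probability. The cross terms of $\mathbb E^*\|\Xi\|^2$ therefore vanish in the limit, and $\mathbb E^*\|\Xi\|^2=\beta+o(1)$.

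Cauchy–Schwarz and (4) now give

$$\beta^2=\big(\mathbb E^*\langle\mathbf e,\ \Xi-\beta\Gamma/t\rangle\big)^2\le\frac{cn^2}k\Big(\beta-\frac{\beta^2}t+o(1)\Big).$$

Solving for $\beta$,

$$\frac\beta n\le\frac c{p+cn/t}+o(1)\le\frac c{p+c}+\frac1{\sqrt n}+o(1). \tag{5}$$

**Step 4: the profile forces $\beta$ to be large.** Put $Z_i=\|X_i-\bar x(\nu_i)\|$ and $\theta=D(p)$. By Lemma 3(a), $\|\xi_i\|=Z_i+o(1)$ in probability for all but $k$ indices in $\mathcal I$. With $i$ uniform in $\mathcal I$, it follows that

$$\beta/n\ge\mathbb E^*\min\{Z_i^2,\theta\}-p\theta-o(1). \tag{6}$$

The law of $(\mu,X,G,i)$ under $\mathbb P^*$ has a density relative to its law under $\mathbb P$. This density is $\ell_\mu(X_i)$ times the average of $\prod_{j\in B}\ell_\mu(X_j)$ over the $(n-1)$-subsets $B$ of $[N]\setminus i$. Given $(\mu,i)$, that average is a U-statistic of mean one and is independent of $X_i$. It tends to one in $L^1$. At a cost of $o(1)$, we may thus replace $\mathbb P^*$ in (6) by the law $\mathbb P^1$ with density $\ell_\mu(X_i)$.

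We need two properties of $\mathbb P^1$. First, rotation invariance gives $\mathbb E_\mu\ell_\mu(x)=1$ at every point of the sphere. So $(X,G,i)$ has the same law under $\mathbb P^1$ and $\mathbb P$. Second,

$$\mathrm{KL}(\mathbb P^1\|\mathbb P)\le\mathbb E\langle\mu,\bar x(\sigma)\rangle\le\mathbb E\|\mu\|^2/d=s^2.$$

The first inequality holds because the denominator of $\ell_\mu$ is at least one. For the second, the divergence theorem shows that $\int\langle\mu,x\rangle e^{\langle\mu,x\rangle}d\sigma$ is $\|\mu\|^2/d$ times the average of $e^{\langle\mu,x\rangle}$ over the unit ball. By subharmonicity, this average is at most the average over the sphere.

Define $f=\big((d-2)\ln(1/Z_i)-\iota_i\big)_+$ if $i\notin T$, and $f=0$ otherwise. Newton's shell theorem gives $\int\|x-z\|^{2-d}d\sigma(x)\le1$ for every $z$. Conditioning on $(\mu,G,i)$ under $\mathbb P$, we get

$$\mathbb Ee^f\le1+\mathbb E\big[\mathbf 1\{i\notin T\}\,Z_i^{2-d}e^{-\iota_i}\big]\le2.$$

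The entropy inequality $\mathbb E^1f\le\ln\mathbb Ee^f+\mathrm{KL}(\mathbb P^1\|\mathbb P)$ then gives $\mathbb E^1f\le\ln2+s^2$.

For $i\notin T$, we have $Z_i^2\ge D_ie^{-2f/(d-2)}\ge D_i-2f/(d-2)$. Moreover, $\mathbb P(i\in T)\le2/d$ and $\mathbb E\min\{D_i,\theta\}-p\theta=\int_p^1D$. Substituting in (6) and using $d\ge4$,

$$\frac\beta n\ge\int_p^1D-\frac5d-\frac4{\sqrt n}-o(1). \tag{7}$$

**Step 5: comparison with the optimal profile.** Given any $p\in[u_0,u_1]$, apply (5) and (7) with $n=\lceil k/p\rceil$. Replacing $p$ by $k/n$ does not decrease $\int_p^1D$, and it increases $c/(p+c)$ by at most $1/k$. Only finitely many $n$ occur. For large $N$, we conclude that

$$\int_p^1D\le\frac c{p+c}+\frac6d+\frac6{\sqrt k}\qquad\text{for all }p\in[u_0,u_1]. \tag{8}$$

Lemma 1(c) and (3) give

$$\frac{rd+1}{d-2}\ge r^*(c)-\frac1c\Big(\frac3d+\frac3{\sqrt k}\Big).$$

Since $D_c\ge c$, we have $r^*(c)\le\frac12\ln(1/c)\le1/(2c)$. Rearranging proves the theorem. $\square$

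### A.4 Proof of Corollary 1

For $c<c'<1$, the hard-budget scheme of Theorem 1 with parameter $c'$ has rate below $r^*(c)$ once $d$ is large. The upper limit is therefore at most $c'$.

For $0<c'<c$, we have $r^*(c')>r^*(c)$. Once $d$ and $k$ are large, Theorem 2 rules out error $c'/k$ at rate $r^*(c)$ for all but finitely many $N$. The lower limit is therefore at least $c'$. Let $c'\to c$ in both cases. $\square$

### A.5 Proof of Theorem 3

Let the $X_i$ be independent and uniform on the cube $[-d^{-1/2},d^{-1/2}]^d$. Put $\gamma=1/(4(1+r))$ and $n=C_1(1+r)^2k$, where $C_1$ is a large constant, and assume $N\ge2n$.

Draw $T_0$ and $\mathcal I$ independently, including each position with probability $\gamma$ and $n/N$, respectively. Let $S$ be the set read on query $\mathcal I$. If $\mathcal I$ is empty, use any fixed query.

For a fixed set $B$, condition on $(W,X_B)$. Let $K(B)$ be the relative entropy of Lemma 2. Let $\Sigma(B)$ be the sum, over the $d$ columns of the value matrix, of their conditional $N\times N$ covariance matrices. Call $B$ *good* if

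$$K(B)\le(1+\gamma)rNd\qquad\text{and}\qquad|B|\le2\gamma N.$$

The set $T=T_0\cup S$ is read adaptively, so Lemma 2 applies to it. Markov's inequality and a Chernoff bound show that $T$ is good with probability at least $\gamma/2$.

**A good set leaves many uncertain directions.** Let $B$ be good, put $N'=N-|B|$, and let $\Sigma'$ be the restriction of $\Sigma(B)$ to $B^c$. The conditional differential entropy of $X_{B^c}$ is $N'd\ln(2/\sqrt d)-K(B)$. By the Gaussian entropy bound and concavity of $\ln\det$, it is at most $\frac d2\ln\det(2\pi e\Sigma'/d)$. Hence

$$\ln\det\Sigma'\ge-N'\Big(\frac32+2r\,\frac{1+\gamma}{1-2\gamma}\Big)\ge-N'(2r+4.5).$$

Also $\operatorname{tr}\Sigma'\le N'$. If fewer than $\gamma N'$ eigenvalues were at least $e^{-2r-9}$, we would have

$$\ln\det\Sigma'\le N'-(1-\gamma)N'(2r+9)\le-N'(2r+5.75),$$

a contradiction. Thus $\Sigma(B)\succeq e^{-2r-9}\,\Pi(B)$ for a spectral projection $\Pi(B)$ of rank at least $\gamma N/2$.

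**The query has a large component in these directions.** Fix $(X,W)$ and a good $B$. The function $h=\|\Pi(B)\mathbf 1_{\mathcal I}\|$ is convex and 1-Lipschitz in $\mathbf 1_{\mathcal I}$, and $\mathbb Eh^2\ge\gamma n/4$.

Talagrand's inequality [23] states that a convex 1-Lipschitz function of independent $[0,1]$-valued variables deviates from its median by at least $x$ with probability at most $4e^{-x^2/4}$. The median of $h$ is therefore at least $\sqrt{\gamma n}/2-4$. For large $C_1$,

$$\mathbb P(h^2<\gamma n/64)\le4e^{-\gamma n/64}.$$

This applies when $B=T_0$ is good, since $T_0$ is independent of $\mathcal I$. By the change of measure used in (2),

$$\mathbb P\big(T\text{ is good and }\|\Pi(T)\mathbf 1_{\mathcal I}\|^2<\gamma n/64\big)\le4\gamma^{-k}e^{-\gamma n/64}\le\gamma/8.$$

Also $\mathbb P(|\mathcal I|>2n)\le e^{-n/3}\le\gamma/8$. So with probability at least $\gamma/4$, the set $\mathcal I$ is nonempty and

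$$\frac{\mathbf 1_{\mathcal I}^\top\Sigma(T)\mathbf 1_{\mathcal I}}{|\mathcal I|^2}\ge\frac{e^{-2r-9}\gamma}{256\,n}.$$

The left side is the total conditional variance of $\mathbf o$ given $(W,\mathcal I,T_0,T,X_T)$, and these variables determine $\hat{\mathbf o}$. The error is therefore at least $e^{-2r-9}\gamma^2/(1024\,n)$, which is the claimed bound. $\square$

### A.6 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Use the notation of Appendix A.3. With separate codes and $i\notin T$, the measure $\nu_i$ is $\sigma$ conditioned on the code of $X_i$. There are at most $e^{rd}$ codes, so $\mathbb E[e^{\iota_i}\mathbf 1\{i\notin T\}]\le e^{rd}$. Outside an event of probability $1/d$, it follows that $D_i\ge\exp(-2(rd+\ln d)/(d-2))$. At $p=u_1$, inequality (8) gives

$$\Big(\frac{1+c}2-\frac1d\Big)\exp\Big(-\frac{2(rd+\ln d)}{d-2}\Big)\le\frac{2c}{1+c}+\frac6d+\frac6{\sqrt k}.$$

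Let $d,k\to\infty$. The resulting threshold is $\frac12\ln(1/D_c(1))$. It exceeds $r^*(c)$ because $D_c\ge D_c(1)$, with strict inequality on $[0,u_1)$. The limiting difference follows from the formula for $r^*$. $\square$

*Proof of Proposition 2.* Run Algorithm 1 with weights $(q_i)$. It reads a set $S$ and gives an estimate $\hat{\mathbf o}_q$ of $\mathbf o_q=\sum_iq_i\mathbf v_i$. Write $H[f]=\sum_{i\in S}f_i/\pi_i$. Let $\bar{\mathbf o}=H[w\mathbf v]/H[w]$ be the normalized estimate of the form used by SSA, with $\bar{\mathbf o}=0$ if $S$ is empty. Return

$$\hat{\mathbf o}=\hat{\mathbf o}_q+H[q]\,\bar{\mathbf o}-H[q\mathbf v].$$

Since $H[a]\,\bar{\mathbf o}=H[a\mathbf v]$,

$$\hat{\mathbf o}-\mathbf o=(\hat{\mathbf o}_q-\mathbf o_q)+\big(H[(a-q)\mathbf v]-(\mathbf o-\mathbf o_q)\big)-H[a-q]\,\bar{\mathbf o}.$$

The first term has second moment at most $c/k$ by Theorem 1. The second term and the scalar $H[a-q]$ are centered sums of independent terms. Each has second moment at most

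$$\sum_i(a_i-q_i)^2(1/\pi_i-1)\le\chi^2/\lambda\le\chi^2/k.$$

Since $\|\bar{\mathbf o}\|\le1$, Minkowski's inequality completes the proof. $\square$
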